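\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\corr}{\mathsf{corr}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\fcc}{\textsf{Fair Correlation Clustering}}
\newcommand{\cfc}{\textsf{Closest Fair Clustering}}

\title{Fair Correlation Clustering Without Violations\\ for Any Number of Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{fair correlation clustering}, individuals belong to protected groups that may overlap, and no group may exceed its quota in any cluster. The known algorithm for this general model, due to Ahmadian and Negahbani~\cite{AN}, exceeds the quotas by a factor $1+\epsilon$ and exempts singleton clusters. Its authors suspected that a low approximation ratio requires some violation. We show that the answer depends on two parameters, and that the number of groups is not one of them.
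\begin{itemize}
\item If each individual is in a bounded number of groups and the quotas are bounded away from zero, there is a deterministic polynomial-time $3.78$-approximation in which every cluster is exactly fair. The number of groups is unrestricted.
\item Under the same assumptions, finding the fair clustering closest to a given clustering has a polynomial-time approximation scheme.
\item If either assumption is dropped, both problems are NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$.
\end{itemize}
The main tool is a compression theorem: after a few individuals trade places, any fair clustering remains fair when, for the individuals allowed to move, the groups are merged into constantly many.
\end{abstract}

\section{Introduction}

When a clustering of people drives later decisions, a cluster dominated by one protected group allows that group to be treated differently from everyone else. A standard safeguard, going back to Chierichetti et al.~\cite{CKLV}, is to limit the share of each group in each cluster. Such a limit is often a rule that must be obeyed, so it matters whether an algorithm meets it exactly.

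In \emph{correlation clustering}~\cite{BBC}, every pair of vertices is labeled similar or dissimilar, and we seek a partition that contradicts as few labels as possible. Ahmadi et al.~\cite{AGSS} and Ahmadian et al.~\cite{AEKM20} introduced fair versions with disjoint groups, or \emph{colors}, and special quotas. Ahmadian and Negahbani~\cite{AN} formulated the general problem. There a vertex may have several colors, and color $i$ may fill at most an $\alpha_i$ fraction of a cluster. By rounding a linear program they obtain cost $O(1/(\epsilon\min_i\alpha_i))$ times the optimum, with clusters that are singletons or exceed the quotas by a factor of at most $1+\epsilon$.

This leaves two issues. \textbf{(1)} The output need not be fair. Even the partition into singletons satisfies the guarantee, although each of its clusters is as unbalanced as possible. \textbf{(2)} The ratio tends to infinity as the violation tends to zero. Ahmadian and Negahbani suspected that a low ratio cannot be achieved without violation.

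We remove both issues whenever there is a fixed number of protected features and the quotas are at least a fixed constant. Each feature may take arbitrarily many values. An example is the rule that no nationality, employer or postal code may make up more than half of a cluster. We also prove that the suspicion is correct as soon as one of the two conditions is dropped.

\subsection{Our Result}

Suppose that each vertex has at most $\Delta$ colors and that $\alpha_i\ge\alpha$ for all $i$, where $\Delta$ and $\alpha>0$ are constants. Given any clustering, our algorithm finds an exactly fair clustering whose distance from it is within $1+\epsilon$ of the minimum (Theorem~\ref{thm:main}). This turns any $\rho$-approximation for correlation clustering into a $(2\rho+1+\epsilon)$-approximation for the fair problem. With known algorithms the ratio is below $3.78$, whatever $\Delta$, $\alpha$ and the number of colors are (Corollary~\ref{cor:cc}). To our knowledge, no approximation algorithm without violation was known for overlapping colors. Even for disjoint colors with all quotas $1/2$, the ratio of~\cite{AEKM20} is $256$.

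The algorithm also handles lower quotas. It gives an absolute constant ratio for the $\ell_p$ and min-max objectives (Corollary~\ref{cor:lp}), and it finds a fair partition whose largest part is as small as possible (Corollary~\ref{cor:fairlet}).

Theorem~\ref{thm:hard} shows that both conditions are needed. With unrestricted overlap, the problem is NP-hard to approximate within $n^{1-\delta}$ even when all quotas equal one fixed rational number. With unrestricted quotas, the same holds for disjoint colors. These results concern what is possible in polynomial time. The exponent of our running time is a very large function of $\Delta$, $\alpha$ and $\epsilon$, and the algorithm is not a practical replacement for that of~\cite{AN}.

A dynamic program can keep track of constantly many colors, so the difficulty lies in their number. Our main technical contribution is a way to merge them (Theorem~\ref{thm:compress}). Merging makes the constraints stricter, and an optimal solution may have no slack, so a random merge displaces a small fraction of the vertices. Each displaced vertex must trade places with another one, and its possible partners may form a tiny part of the population. We show that constantly many \emph{pools} of vertices, chosen before the merge, supply all the partners that will be needed, provided that constantly many colors are left unmerged.

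\subsection{Related Work}

\textbf{Fairness in clustering.} Upper quotas were studied for $k$-center by Ahmadian et al.~\cite{AEKM19}. Bera et al.~\cite{BCFN} treated overlapping groups in metric clustering, with additive violation $O(\Delta)$. Dai, Makarychev and Vakilian~\cite{DMV} avoid violation for $k$-median by a dynamic program whose time is exponential in the number of groups. Bandyapadhyay et al.~\cite{BCFJMV} show that unrestricted overlap makes pairwise fair $k$-median hard to approximate. The first half of Theorem~\ref{thm:hard} is in the same spirit.

\textbf{Correlation clustering.} Cao et al.~\cite{Cao} obtained the ratio $1.485+\epsilon$. Recent preprints give $1.3865+\epsilon$ deterministically~\cite{GS} and slightly less than $4/3$ in expectation~\cite{AK}. Norms of the vector of disagreements per vertex were introduced in~\cite{PM}, and every $\ell_p$ norm has a $5$-approximation~\cite{KMZ}.

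The work closest to ours, besides~\cite{AN}, is by Chakraborty et al.~\cite{CCDNN,CCDN}. They introduced the closest fair clustering problem and the reduction to it that we use for Corollary~\ref{cor:cc}. For $\ell$ disjoint colors that must appear in their exact global proportions, they obtain ratio $O(\ell^{3.81})$ for both problems. They also show that the closest fair clustering is NP-hard to find for three equal colors, so the factor $1+\epsilon$ in our result cannot be replaced by $1$ unless P${}={}$NP. Other fairness notions and special graph classes are studied in~\cite{FM,CFSW,BGGHW}.

\textbf{Techniques.} Hashing to few colors comes from color-coding~\cite{AYZ}, and our tree of pools resembles Monien's construction of representative families~\cite{Mon}. Those tools preserve one small solution, whereas we must preserve a partition of all vertices. Our dynamic program uses a sliding window of rounded sizes, as in scheduling~\cite{HS}.

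\section{Problem Definition and Preliminaries}

Let $G=(V,E^+\cup E^-)$ be a complete signed graph on $n$ vertices. A \emph{clustering} $\cC$ is a partition of $V$, and $\cC(v)$ is the cluster of $v$. A \emph{disagreement} is a positive edge between clusters or a negative edge inside one. We write $\corr_v(\cC)$ for the number of disagreements at $v$, and $\corr(\cC)=\frac12\sum_v\corr_v(\cC)$ for their total.

\begin{definition}[\cite{AN}]
In \fcc{} we are given $G$, colors $V_1,\dots,V_\ell\subseteq V$, and rational \emph{quotas} $\alpha_1,\dots,\alpha_\ell\in[0,1]$. A set $C$ is \emph{fair} if $|C\cap V_i|\le\alpha_i|C|$ for all $i$. The goal is to minimize $\corr(\cC)$ over \emph{fair clusterings}, those in which every cluster is fair.
\end{definition}

A disjoint union of fair sets is fair. Hence a fair clustering exists if and only if $V$ is fair, which we assume throughout. The \emph{capacity} of color $i$ at size $s$ is $c_i(s)=\lfloor\alpha_i s\rfloor$.

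\begin{definition}
Let $\Delta\ge1$, $0<\alpha\le1$ and $r\ge0$. An instance is \emph{$(\Delta,\alpha,r)$-bounded} if it designates at most $r$ colors as \emph{exceptional}, and the set $I$ of the other colors satisfies two conditions. First, $\alpha_i\ge\alpha$ for all $i\in I$. Second, $\chi(v)=\{i\in I:v\in V_i\}$ has size at most $\Delta$ for every $v$.
\end{definition}

The setting of the introduction is $r=0$. Exceptional colors are unrestricted, and they let us express a lower quota $\beta_i$ as the upper quota $1-\beta_i$ on $V\setminus V_i$. In a feasible instance at most $\Delta/\alpha$ colors of $I$ can have a lower quota of $\alpha$ or more, so all such lower quotas are covered with constant $r$.

For clusterings $\cD$ and $\cC$, let $\dist_v(\cD,\cC)=|\cD(v)\,\triangle\,\cC(v)|$. Then $\dist(\cD,\cC)=\frac12\sum_v\dist_v(\cD,\cC)$ counts the pairs that are together in exactly one of them. \cfc{} asks for a fair $\cC$ minimizing $\dist(\cD,\cC)$ for a given $\cD$. The triangle inequality for Hamming distance gives
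\begin{equation}\label{eq:tri}
\corr_v(\cC)\le\corr_v(\cD)+\dist_v(\cD,\cC),\qquad
\dist_v(\cD,\cC)\le\corr_v(\cD)+\corr_v(\cC).
\end{equation}

\section{The Fair Correlation Clustering Algorithm}

We first compute a clustering $\cD$ without regard to colors, and then repair it. During the repair, a cluster that changes very little keeps the true colors of the vertices that stay in it. All other vertices are seen only through merged colors. In Sections 3 and 4 the instance is $(\Delta,\alpha,r)$-bounded, $0<\epsilon\le1$, and
\[
\gamma=\alpha\epsilon/80 .
\]
A \emph{constant} is a number that depends only on $\Delta,\alpha,r,\epsilon$. Colors belong to $I$ unless we call them exceptional.

\subsection{Merging Colors}

Let $h$, $M$ and $q\ge1/\alpha$ be integer constants, to be fixed in Section~\ref{sec:compress}. A set $H\subseteq I$ and a map $g:I\to[M]$ define a partition of $I$ into \emph{buckets}, which we call a \emph{merge}. Each color of $H$ is a bucket by itself. Two colors $i,j\notin H$ share a bucket if and only if
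\[
g(i)=g(j)\qquad\text{and}\qquad c_i(s)=c_j(s)\ \text{ for all } s\le q .
\]
We write $\pi(i)$ for the bucket of color $i$, and $\pi(v)=\{\pi(i):i\in\chi(v)\}$ for a vertex $v$.

Let $\Pi$ be the list of merges obtained from all $H$ with $|H|\le h$ and all $g$ in a universal family. This is a family in which a uniformly random $g$ satisfies $\Pr[g(i)=g(j)]\le1/M$ for all $i\ne j$. Such a family can be listed in polynomial time~\cite{CW}, and so can $\Pi$. The tuples $(c_i(1),\dots,c_i(q))$ increase with $\alpha_i$ and have sum at most $q^2$. So a merge in $\Pi$ has at most $h+M(q^2+1)$ buckets.

The \emph{kind} of a vertex $v$ consists of its set of exceptional colors and the least $s\ge1$ such that $c_i(s)\ge1$ for all $i\in\chi(v)$. There are at most $2^r\lceil1/\alpha\rceil$ kinds. The \emph{type} of $v$ consists of its kind and $\pi(v)$. The number $\tau$ of types is bounded by a constant. The \emph{profile} of a vertex set is the vector in $\mathbb Z_{\ge0}^\tau$ that counts its vertices of each type. The \emph{size} of a vector is the sum of its entries.

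\begin{fact}\label{fact:bucket}
Every merge has the following properties.
\begin{enumerate}
\item[(i)] If $\pi(i)=\pi(j)$, then $|c_i(s)-c_j(s)|\le2s/q$ for all $s$.
\item[(ii)] If a vertex of the same kind as $w$ lies in a fair set of size $s$, then $c_i(s)\ge1$ whenever $\pi(i)\in\pi(w)$.
\end{enumerate}
\end{fact}
\begin{proof}
In (i), the capacities agree for $s\le q$. In particular $|\alpha_i-\alpha_j|<1/q$, so for $s>q$ they differ by at most $s/q+1\le2s/q$. In (ii), the definition of kind gives $c_j(s)\ge1$ for all $j\in\chi(w)$. For $s\le q$ this extends to the whole bucket of $j$. For $s>q\ge1/\alpha$, all capacities are positive.
\end{proof}

\begin{definition}
Fix a merge $\pi$ and a set $P\subseteq V$ of \emph{loose} vertices. The \emph{load} of color $i$ in a set $C$ is
\[
|(C\setminus P)\cap V_i|+|\{v\in C\cap P:\pi(i)\in\pi(v)\}| .
\]
The set $C$ is \emph{$(\pi,P)$-safe} if it obeys the exceptional quotas and each $i\in I$ has load at most $c_i(|C|)$. A clustering is safe if all its clusters are.
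\end{definition}

The load of $i$ is at least $|C\cap V_i|$, so safe sets are fair. Safety depends on $C\cap P$ only through its profile.

\subsection{The Algorithm}

Let $U=\lceil2\tau/\gamma\rceil$. A vector is \emph{standard} if it equals $2^ju$ for an integer $j\ge0$ and a vector $u\in\mathbb Z_{\ge0}^\tau$ of size between $1$ and $U$. It is \emph{allowed for $s$} if it is standard and its size is $1$ or lies in $[\gamma s/2,s]$.

\begin{definition}
A \emph{layout} for $\cD$ and $\pi$ is a clustering $\cC$ together with a partition of $V$ into \emph{pieces}. Each piece $S$ lies in $K\cap C$ for some $K\in\cD$ and $C\in\cC$, and is labeled as one of the following:
\begin{itemize}
\item an \emph{anchor}, which requires $|S|>(1-\alpha/2)\max\{|K|,|C|\}$;
\item a \emph{block}, which requires the profile of $S$ to be allowed for both $|K|$ and $|C|$.
\end{itemize}
In addition, $\cC$ must be $(\pi,P)$-safe, where $P$ is the union of the blocks.
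\end{definition}

Let $S(v)$ be the piece containing $v$. For an integer $p\ge1$, the \emph{value} of the layout is
\[
\Phi_p=\sum_{v\in V}\Big[\big(|\cD(v)|-|S(v)|\big)^p+\big(|\cC(v)|-|S(v)|\big)^p\Big].
\]
A reader interested only in the usual objective may take $p=1$ everywhere.

\begin{algorithm}[ht]
\caption{Exact repair}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a $(\Delta,\alpha,r)$-bounded instance, a clustering $\cD$, an integer $p\ge1$
\State \textbf{Output:} a fair clustering
\For{each merge $\pi\in\Pi$}
\State find a layout for $\cD$ and $\pi$ of minimum value $\Phi_p$, if one exists
\EndFor
\State \Return the clustering of the layout of least value found
\end{algorithmic}
\end{algorithm}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Fix $\Delta,\alpha,r,\epsilon$. Algorithm~\ref{alg:main} is deterministic and runs in time polynomial in $p$ and the input size. It returns a fair clustering $\cC$ such that, for every fair clustering $\cF$,
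\[
\sum_v\dist_v(\cD,\cC)^p\ \le\ 2^{p-1}\big(1+4^{p-1}\epsilon\big)\sum_v\dist_v(\cD,\cF)^p .
\]
In particular, for $p=1$ it is a $(1+\epsilon)$-approximation for \cfc.
\end{theorem}

The following hold for $(\Delta,\alpha,r)$-bounded instances, for any fixed $\Delta,\alpha,r$.

\begin{corollary}\label{cor:cc}
For constant $\rho$, a $\rho$-approximation for correlation clustering yields a $(2\rho+1+\epsilon)$-approximation for \fcc{} in which every cluster is fair. In particular, there is a deterministic polynomial-time $3.78$-approximation, and a randomized algorithm with expected ratio $11/3+\epsilon$.
\end{corollary}

\begin{corollary}\label{cor:lp}
For every integer $p\ge1$ and for $p=\infty$, there is a polynomial-time $53$-approximation for minimizing the $\ell_p$ norm of $(\corr_v(\cC))_{v\in V}$ over fair clusterings.
\end{corollary}

\begin{corollary}\label{cor:fairlet}
A fair clustering whose largest cluster has minimum size can be found in polynomial time.
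\end{corollary}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:compress} and~\ref{thm:dp}, which we prove next.

\section{Analysis}

We first show that some merge in $\Pi$ makes a given fair clustering safe, after swaps of small total weight. We then show how to find the best layout for each merge. Finally, we check that cutting the safe clustering into anchors and blocks adds little to its cost.

\subsection{Compressing the Colors}\label{sec:compress}

To \emph{swap} two vertices is to exchange their clusters. Swaps preserve the size of every cluster. The next theorem does not involve the graph.

\begin{theorem}[Compression]\label{thm:compress}
The constants $h,M,q$ can be chosen so that the following holds. Let $\cF$ be a fair clustering, let $P\subseteq V$, and let $\omega:P\to\mathbb R_{>0}$. Then there are a merge $\pi\in\Pi$ and disjoint pairs of vertices of $P$, of total weight at most $\gamma\,\omega(P)$, such that swapping these pairs makes $\cF$ $(\pi,P)$-safe.
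\end{theorem}

If $P$ is empty there is nothing to prove, so assume it is not. We define
\begin{gather*}
\theta=\frac\alpha6,\qquad t=\Big\lceil\frac\Delta\theta\Big\rceil,\qquad \eta=\frac1{8t},\qquad
N=2^r\Big\lceil\frac1\alpha\Big\rceil(16t^2)^{2t+1},\qquad h=16t^2N,\\
R=(N+1)\Big(1+\frac1\theta\Big),\qquad \xi=\frac{\gamma}{4(1+4R)},\qquad
\zeta=\frac{\alpha\xi}{8\Delta R},\qquad q=\Big\lceil\frac2\zeta\Big\rceil .
\end{gather*}
Note that $\zeta<\theta$ and $q\ge 1/\alpha$. The constant $M$ is chosen last, in Lemma~\ref{lem:evict}. The tags, pools and prices defined below always refer to the original clustering $\cF$, and they do not depend on $g$.

\paragraph{Tags.} A color $i$ is \emph{prominent} in $C\in\cF$ if $|C\cap V_i|\ge\theta|C|$. A cluster has at most $t$ prominent colors. A vertex $w\in P$ carries the \emph{tag} $i^+$ for each $i\in\chi(w)$. It carries the tag $i^-$ for each $i\notin\chi(w)$ that is prominent in $\cF(w)$. So $w$ carries at most $t$ tags of each sign. Positive tags describe what $w$ brings to a new cluster, and negative tags describe what its replacement should avoid.

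\paragraph{Pools.} We build a forest whose nodes are nonempty subsets of $P$, called \emph{pools}. For each kind that occurs in $P$, the loose vertices of that kind form a root, at depth $0$. A tag is \emph{heavy} in a pool $Q$ if at least $\eta|Q|$ vertices of $Q$ carry it. A pool $Q$ of depth less than $2t$ has one child for each heavy tag, consisting of the vertices of $Q$ that do not carry that tag. Empty children are omitted.

A pool has at most $2t/\eta=16t^2$ heavy tags, so there are at most $N$ pools. Let $H$ be the set of colors $i$ such that $i^+$ or $i^-$ is heavy in some pool. Then $|H|\le h$, and this is the set $H$ that our merge uses.

\paragraph{Prices.} For $w\in P$ with $C=\cF(w)$, let
\[
\mu(w)=\frac{\omega(w)}{\omega(P)}+\sum_{\text{pools }Q\ni w}\frac1{|Q|},
\qquad
\nu(w)=\mu(w)+\frac{\mu(C\cap P)}{\theta|C|}.
\]
We call $\nu(w)$ the \emph{price} of $w$. We have $\mu(P)\le N+1$ and hence $\nu(P)\le R$. A set with small $\mu$ has small weight and also occupies a small fraction of every pool.

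\medskip
We now choose $g$ at random, and control collisions with the following fact.

\begin{fact}\label{fact:collide}
Let $(x_i)_{i\in I}$ be nonnegative with sum at most $\sigma$. Let $Z=\sum x_ix_j$, taken over ordered pairs $i\ne j$ with $\pi(i)=\pi(j)$. Then $\mathbb E[Z]\le\sigma^2/M$. If $Z\le2\lambda^2$ and $x_i<\lambda$ for all colors $i$ of a bucket $b$, then $\sum_{i\in b}x_i<2\lambda$.
\end{fact}
\begin{proof}
Two colors share a bucket with probability at most $1/M$, which gives the first claim. If $y=\sum_{i\in b}x_i$ is positive, then $y^2\le\sum_{i\in b}x_i^2+Z<\lambda y+2\lambda^2$, and so $y<2\lambda$.
\end{proof}

During the proof some loose vertices are \emph{pending}. A pending vertex stays in its cluster and counts toward its size. It counts as usual toward the loads of colors in $H$, but it counts toward no other load. The next lemma shows that few vertices need to be pending.

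\begin{lemma}\label{lem:evict}
If $M$ is a large enough constant, there are a map $g$ in the universal family and a set $X\subseteq P$ with $\nu(X)\le\xi$ such that:
\begin{enumerate}
\item[(a)] For each pool $Q$, each bucket $b$ disjoint from $H$, and each sign, fewer than $2\eta|Q|$ vertices of $Q$ carry a tag of that sign with color in $b$.
\item[(b)] If $C\in\cF$ has a loose vertex outside $X$, and the bucket $b$ contains no color prominent in $C$, then $\sum_{i\in b}|C\cap V_i|<2\theta|C|$.
\item[(c)] If the vertices of $X$ are pending, all loads in $\cF$ are within their capacities.
\end{enumerate}
\end{lemma}
\begin{proof}
For a pool and a sign, apply Fact~\ref{fact:collide} with $\sigma=t$ and $\lambda=\eta$, where $x_i$ is the fraction of the pool that carries the tag of color $i$ and that sign. Colors outside $H$ have $x_i<\eta$. By Markov's inequality and a union bound, (a) fails with probability at most $Nt^2/(\eta^2M)$.

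For $C\in\cF$, let $Z_C$ be the quantity $Z$ for $x_i=|C\cap V_i|/|C|$, where $\sigma=\Delta$. Call $C$ \emph{broken} if $Z_C>\zeta\theta$. Let $X_1$ consist of the loose vertices of broken clusters. Let $X_2$ consist of the loose vertices $v$ that have a color sharing a bucket with a different color that is prominent in $\cF(v)$. Then
\[
\mathbb E[\nu(X_1\cup X_2)]\le\frac RM\Big(\frac{\Delta^2}{\zeta\theta}+\Delta t\Big).
\]
For a large enough constant $M$, we can therefore fix $g$ so that (a) holds and $\nu(X_1\cup X_2)\le\xi/2$. An unbroken cluster has $Z_C\le2\theta^2$, so Fact~\ref{fact:collide} gives (b) for any $X\supseteq X_1$.

Next consider an unbroken cluster $C$ of size $s$ and a color $j\notin H$ that is prominent in it. Since $Z_C\le\zeta\theta$, every other color $i$ in the bucket of $j$ has $|C\cap V_i|\le\zeta s$. Let $L$ be the set of loose vertices $v\in C\setminus X_2$ with $\pi(j)\in\pi(v)$. By the definition of $X_2$ we have $L\subseteq V_j$, and so $|L|\le c_j(s)$. The overflow of the bucket is
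\[
o=\max_{i\in\pi(j)}\Big(|(C\setminus P)\cap V_i|+|L|-c_i(s)\Big).
\]
Suppose that $o>0$. As $C$ is fair, $o\le|L|$, and the maximum is attained at some $i\ne j$. Fact~\ref{fact:bucket}(i) gives
\[
o\le\zeta s+c_j(s)-c_i(s)\le2\zeta s .
\]
Since $o\ge1$, we also have $|L|\ge c_i(s)+1-\zeta s\ge\alpha s/2$. Hence $o\le(4\zeta/\alpha)|L|$. Put the $o$ vertices of lowest price in $L$ into a set $X_3$, and do this for every such $C$ and $j$. A vertex lies in at most $\Delta$ of the sets $L$, so $\nu(X_3)\le4\zeta\Delta R/\alpha=\xi/2$.

Let $X=X_1\cup X_2\cup X_3$. It remains to check (c) for a color $i$ and a cluster $C$. If $i\in H$ or $C$ is broken, the load is at most $|C\cap V_i|$, which is within capacity. Otherwise, if $\pi(i)$ contains a prominent color, then $X_3$ removes any overflow. In the remaining case the load is an integer below $2\theta|C|<\alpha_i|C|$.
\end{proof}

Fix this merge and this set $X$, and make the vertices of $X$ pending. We release them one at a time. Each is swapped with a \emph{partner} and then ceases to be pending. We maintain the invariant that all loads are within their capacities.

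A vertex is \emph{touched} if it belongs to $X$ or has already been a partner. A cluster $C$ is \emph{closed} if at least $\theta|C|$ of its original members are touched. A loose vertex is \emph{available} if it is untouched and its cluster is not closed. Pending vertices and available vertices are still in their original clusters.

Let $v$ be the next pending vertex, in a cluster $C$ of size $s$. A color $i$ is \emph{full} if $c_i(s)\ge1$ and its current load in $C\setminus\{v\}$ equals $c_i(s)$. Let $Y$ be the set of buckets that contain a full color. We claim that $|Y|\le t$. Choose one full color from each bucket of $Y$. Each has load $c_i(s)\ge\alpha s/2$, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. A vertex contributes to at most $\Delta$ of these loads, so $|Y|\le2\Delta/\alpha\le t$.

Call a tag \emph{bad} if it is $i^+$ with $\pi(i)\in Y$, or $i^-$ with $\pi(i)\in\pi(v)$. Grouped by sign and bucket, the bad tags form at most $2t$ \emph{classes}.

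\begin{lemma}\label{lem:partner}
Suppose that the invariant holds and the touched vertices have total price at most $1/4$. Then some available vertex $w$ has the same kind as $v$, carries no bad tag, and satisfies $\nu(w)\le4R\,\nu(v)$.
\end{lemma}
\begin{proof}
We first note that $v$ carries no bad tag with color $i\in H$. If $v$ carries $i^+$, then it counts toward the load of $i$, so $i$ is not full by the invariant. If $v$ carries $i^-$, then $i\notin\chi(v)$. In both cases the tag is not bad, because $\pi(i)=\{i\}$.

Start at the root pool that contains $v$. While some bad tag is heavy in the current pool, move to the corresponding child. That tag has its color in $H$, so the child contains $v$. There are at most $2t$ bad tags with colors in $H$, and a tag that has been used is absent from all later pools. The walk therefore stops within $2t$ steps, at a pool $Q\ni v$ in which no bad tag is heavy.

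Each class of bad tags is carried by fewer than $2\eta|Q|$ vertices of $Q$. For a color of $H$ this follows from the choice of $Q$, and for other buckets it is Lemma~\ref{lem:evict}(a). So fewer than $2t\cdot2\eta|Q|=|Q|/2$ vertices of $Q$ carry a bad tag.

For a closed cluster $C'\in\cF$, the second terms in the prices of its touched members sum to at least $\mu(C'\cap P)$. Hence the total $\mu$ of the unavailable loose vertices is at most the total price of the touched vertices, which is at most $1/4$. Every vertex of $Q$ has $\mu\ge1/|Q|$, so at most $|Q|/4$ of them are unavailable.

More than $|Q|/4$ vertices of $Q$ remain. The cheapest has price at most $4R/|Q|$, and $1/|Q|\le\nu(v)$ because $v\in Q$.
\end{proof}

\begin{lemma}\label{lem:swap}
Swapping $v$ with the vertex $w$ of Lemma~\ref{lem:partner} and releasing $v$ preserves the invariant.
\end{lemma}
\begin{proof}
Let $C'$ be the cluster of $w$ and let $s'$ be its size. We perform the swap in two stages, which also covers the case $C'=C$.

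First replace $v$ by a copy of $w$. Compared with $C\setminus\{v\}$, the load of $i$ grows only if $\pi(i)\in\pi(w)$, and then by one. Such a color is not full, since $w$ carries no bad positive tag. It has $c_i(s)\ge1$ by Fact~\ref{fact:bucket}(ii). So its load in $C\setminus\{v\}$ was strictly below its capacity.

Now replace the original $w$ by $v$, which is no longer pending. The load of $i$ in $C'$ grows only if $b=\pi(i)$ belongs to $\pi(v)\setminus\pi(w)$. The bucket $b$ contains no color $j$ that is prominent in $C'$, since otherwise $w$ would carry the bad tag $j^-$. As $w\notin X$, Lemma~\ref{lem:evict}(b) shows that fewer than $2\theta s'$ original members of $C'$ have a color in $b$. Every newcomer in $C'$ has replaced a touched original member, so there are fewer than $\theta s'$ newcomers. Before this stage the load $y$ of $i$ therefore satisfies $y<3\theta s'=\alpha s'/2$. If $y\ge1$, then $y+1\le2y<\alpha_is'$. If $y=0$, then $y+1\le c_i(s')$ by Fact~\ref{fact:bucket}(ii).
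\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
The invariant holds initially by Lemma~\ref{lem:evict}(c). Release the vertices of $X$ using Lemmas~\ref{lem:partner} and~\ref{lem:swap}. By induction, the total price of the touched vertices never exceeds $(1+4R)\nu(X)\le\gamma/4$, so Lemma~\ref{lem:partner} always applies. The pairs are disjoint, since each partner is untouched when it is chosen. Their total weight is at most $\gamma\,\omega(P)$, since $\nu\ge\omega/\omega(P)$. Swaps within a kind preserve the number of vertices of each exceptional color in each cluster. At the end no vertex is pending, so the clustering is safe.
\end{proof}

\subsection{Finding the Best Layout}

\begin{theorem}\label{thm:dp}
For each $\pi\in\Pi$, one can find a layout of minimum value, or decide that none exists, in time polynomial in $p$ and the input size. The same holds under a given upper bound on the sizes of the clusters of $\cC$.
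\end{theorem}

An anchor fills more than half of both clusters that contain it, so no cluster contains two anchors. A layout thus decomposes into \emph{moves} of three sorts. Each move \emph{supplies} or \emph{demands} multisets of vectors, which are the profiles of blocks.
\begin{enumerate}
\item \emph{Dissolve} $K\in\cD$. This supplies vectors allowed for $|K|$ that sum to the profile of $K$.
\item \emph{Create} a cluster of size $s\ge1$. This demands vectors allowed for $s$ of total size $s$. Loose vertices with these profiles must form a safe set.
\item \emph{Keep} $A\subseteq K\in\cD$ in a cluster of size $s$, where $|A|>(1-\alpha/2)\max\{|K|,s\}$. This supplies vectors allowed for $|K|$ that sum to the profile of $K\setminus A$. It demands vectors allowed for $s$ of total size $s-|A|$. The anchor $A$, together with loose vertices of the demanded profiles, must form a safe set.
\end{enumerate}
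A multiset of moves is \emph{balanced} if it dissolves or keeps each $K\in\cD$ exactly once, and supplies each vector as often as it demands it. Every layout gives a balanced multiset. Conversely, a balanced multiset gives a layout: cut each $K$ or $K\setminus A$ into blocks as prescribed, and match blocks to demands of the same profile arbitrarily.

The value $\Phi_p$ is a sum over the clusters of $\cD$ and of $\cC$. The term of a cluster depends only on its size and the sizes of its pieces. So each move has a value of its own, and $\Phi_p$ is the sum of these values.

The \emph{rank} of a move is $s$ if it creates a cluster, and $|K|$ otherwise. Let $W_k$ be the set of standard vectors whose size is $1$ or lies in $[\gamma k/4,2k]$.

\begin{lemma}\label{lem:moves}
The sizes $|W_k|$ are bounded by a constant, and a move of rank $k$ uses only vectors of $W_k$. All moves can be listed in polynomial time, if we identify moves that differ only in the set $A$.
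\end{lemma}
\begin{proof}
A standard vector $2^ju$ with size in $[\gamma k/4,2k]$ has $\gamma k/(4U)\le2^j\le2k$. This leaves constantly many choices of $j$ and $u$. A keeping move has $|K|/2<s<2|K|$, which gives the second claim. It follows that there are polynomially many choices of $K$, $s$, the supply and the demand.

For the first two sorts, validity is read off from these data. For a keeping move we must also find $A$. Let $J=\{i\in I:|K\cap V_i|>\alpha s/2\}$, so that $|J|\le4\Delta/\alpha$. A color outside $J$ has load at most $\alpha s/2+(s-|A|)<\alpha s$, whichever set $A$ we choose. Hence validity depends only on how many vertices $v\in A$ have each combination of type and $\chi(v)\cap J$. There are constantly many combinations, and we try all possible counts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Sort $\cD$ by size. We consider sequences of moves of nondecreasing rank that handle the clusters of $\cD$ in this order. Every balanced multiset can be arranged in this way. The \emph{state} after a move records its rank $k$, the number of clusters of $\cD$ handled, the total size of the output clusters so far, and the supply minus the demand of each vector so far.

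In a sequence that ends balanced, these differences lie in $[-n,n]$. They also vanish outside $W_k$: larger vectors have not yet been used, and smaller ones will not be used again. So polynomially many states suffice. Every move increases the second or the third component of the state, so the states and moves form an acyclic graph. We compute a shortest path from the empty state to a state in which all of $\cD$ is handled and all differences are zero. A bound on cluster sizes is enforced by discarding the moves that exceed it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a fair clustering $\cF$, and write $d_v=\dist_v(\cD,\cF)$ and $\Sigma=\sum_vd_v^p$. A \emph{cell} is a nonempty set $S=K\cap C$ with $K\in\cD$ and $C\in\cF$. Its \emph{scale} is $m=\max\{|K|,|C|\}$. The cells with $|S|>(1-\alpha/2)m$ will be the anchors. Let $P$ be the union of the other cells, and give each $v\in P$ the weight $\omega(v)=m^p$, where $m$ is the scale of its cell.

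\begin{lemma}\label{lem:weight}
$\omega(P)\le(5/\alpha)\,2^p\,\Sigma$.
\end{lemma}
\begin{proof}
Let $S=K\cap C$ be a cell in $P$ of scale $m$. If $|S|\le m/2$, then every $v\in S$ has $d_v\ge m-|S|\ge m/2$. Such cells have total weight at most $2^p\Sigma$.

If $|S|>m/2$, the larger of $K$ and $C$ has at least $\alpha m/2\ge\alpha|S|/2$ vertices $u$ outside $S$. Each has $d_u\ge|S|>m/2$. So $\omega(S)\le(2/\alpha)\sum_u(2d_u)^p$, with the sum taken over these vertices. A vertex $u$ is charged by at most two cells, because such a cell fills more than half of $\cD(u)$ or of $\cF(u)$. These cells have total weight at most $(4/\alpha)2^p\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Theorem~\ref{thm:dp}. Apply Theorem~\ref{thm:compress} to $\cF$, $P$ and $\omega$, obtaining a merge $\pi$ and a set of swaps. We construct a layout for $\pi$ of small value.

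Start with $\cF$ and its cells as pieces. For each $v$, the two numbers raised to the power $p$ in the formula for $\Phi_p$ sum to $d_v$, so the formula gives at most $\Sigma$. Suppose we split $k$ vertices off a piece in a cell of scale $m$, making each a piece by itself. This adds at most $2m^p$ for each of those vertices, and at most $2pkm^{p-1}$ for each of the at most $m$ others. The total increase is at most $2(p+1)km^p$.

First split off every vertex that is to be swapped. This adds at most $2(p+1)\gamma\,\omega(P)$. Then consider each nonempty remainder $S$ of a cell in $P$, and let $m$ be the scale of that cell.
\begin{itemize}
\item If $|S|<\gamma m$, split $S$ into single vertices. This adds at most $2p\gamma m^p$ per vertex.
\item Otherwise, let $j\ge0$ be least with $|S|\le U2^j$. Split off vertices so as to round each entry of the profile down to a multiple of $2^j$. If $j=0$, none are split off. If $j>0$, their number is less than $\tau2^j<2\tau|S|/U\le\gamma|S|$. What remains has a standard profile of size at least $\gamma m/2$, so it is a valid block.
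\end{itemize}
These steps add at most $2(p+1)\gamma\,\omega(P)$ in total.

Now perform the swaps. They exchange single-vertex pieces, so every cluster keeps its size and the sizes of its pieces, and the value does not change. The resulting clustering is $(\pi,P)$-safe, and the pieces inside $P$ are valid blocks. We have a layout whose value, by Lemma~\ref{lem:weight} and $p+1\le2^p$, is at most
\[
\Sigma+4(p+1)\gamma\,\omega(P)\le\Big(1+\frac{(p+1)2^p\epsilon}{4}\Big)\Sigma\le\big(1+4^{p-1}\epsilon\big)\Sigma .
\]
The algorithm finds a layout of at most this value. Its clustering $\cC$ is safe and hence fair. Finally,
\[
\dist_v(\cD,\cC)\le\big(|\cD(v)|-|S(v)|\big)+\big(|\cC(v)|-|S(v)|\big),
\]
so $\sum_v\dist_v(\cD,\cC)^p\le2^{p-1}\Phi_p$ by convexity.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:cc} and~\ref{cor:lp}]
Let $\cD$ be a $\rho$-approximation of the unconstrained problem, whose optimum is at most the fair optimum. Suppose that $\cC$ is fair and that its distance from $\cD$, in the same norm, is within a factor $\beta$ of the minimum. By~\eqref{eq:tri}, the cost of $\cC$ is at most $\rho+\beta(\rho+1)$ times the fair optimum.

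For $p=1$ we have $\beta=1+\epsilon$, and rescaling $\epsilon$ gives $2\rho+1+\epsilon$. The stated ratios follow from the deterministic $(1.3865+\epsilon)$-approximation of~\cite[Corollary~1.4]{GS}, and from the algorithm of~\cite[Theorem~1.3]{AK}, which has expected ratio below $4/3$ and expected polynomial running time.

For general $p$, taking $\epsilon=1$ gives $\beta\le8$, and $\rho=5$ by~\cite{KMZ}. The ratio is $5+8\cdot6=53$. For the maximum norm, run the repair with $p=16n^2$. If the least possible maximum distance is $d\le n$, ours is at most $8n^{1/p}d<8d+1$. Distances are integers, so again $\beta\le8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fairlet}]
Suppose some fair clustering has all clusters of size at most $s$. By Theorem~\ref{thm:compress} with $P=V$, so does some $(\pi,V)$-safe clustering with $\pi\in\Pi$. With single vertices as blocks, this is a layout for any $\cD$. Apply Theorem~\ref{thm:dp} for every $\pi$ and every $s$.
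\end{proof}

\section{When Violation Is Necessary}

We finish by showing that neither the bound on the overlap nor the bound on the quotas can be removed.

\begin{theorem}\label{thm:hard}
For every $\delta>0$, it is NP-hard to approximate \fcc{} within $n^{1-\delta}$ on feasible instances, in each of the following cases.
\begin{enumerate}
\item[(a)] All quotas equal a fixed rational $\alpha\in(0,1)$, and the overlap is unrestricted. This holds even if the algorithm may output unfair singletons.
\item[(b)] Every vertex has exactly one color, and the quotas are unrestricted.
\end{enumerate}
The same holds for \cfc.
\end{theorem}

In both reductions the positive edges form disjoint cliques. The cost of a clustering is then its distance from the partition into these cliques, so the two problems coincide.

\subsection{Unrestricted Overlap}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
We reduce from positive one-in-three satisfiability~\cite{GJ}. Given $N$ variables, covered by clauses of three distinct variables each, the question is whether some set of variables meets every clause exactly once. Write $\alpha=a/b$ with integers $0<a<b$, and let $L=N^{\lceil2/\delta\rceil}$. Let $W$ consist of the variables and $L$ disjoint \emph{padding triples} of new elements. By a \emph{triple} we mean a clause or a padding triple. Set $V=W\times[b]$, so that $n=b(N+3L)$.

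To \emph{enforce} a partition of $V$ into $b$ equal parts, we make every union of $a$ parts a color. A set obeys these quotas if and only if it meets all parts equally, as one sees by considering its $a$ largest intersections. We enforce the partition into the copies $W\times\{j\}$. For all triples $T,T'$ and all $j\ne j'$, we also enforce the partition obtained from it by exchanging $T\times\{j\}$ and $T'\times\{j'\}$. A set is then fair if and only if it meets all copies equally and meets all sets $T\times\{j\}$ in the same number of vertices. In particular, $V$ is fair.

Let $K_1$ contain all copies of the first element of each padding triple, and let $K_2$ contain all copies of the other two elements. The positive edges are those inside $K_1$ and those inside $K_2$.

If the formula has a solution, add all copies of its variables to $K_1$, and all copies of the other variables to $K_2$. This is a fair clustering of cost at most $bNn$.

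Conversely, a fair set other than $\emptyset$ and $V$ meets all sets $T\times\{1\}$ once, or meets them all twice. It or its complement then gives a solution. So if there is no solution, the only clusterings made of fair sets and singletons are $\{V\}$ and the partition into singletons. Both cost at least $L^2$. The gap $L^2/(bNn)=\Omega(n/N)$ exceeds $n^{1-\delta}$ for large $N$.
\end{proof}

\subsection{Unrestricted Quotas}

With disjoint colors, the hardness comes from the rounding in the capacities $\lfloor\alpha_is\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We reduce from deciding whether a graph with $N$ nodes, all of degree between $1$ and $3$, has a vertex cover of size $k\le N$~\cite{GJ}. Assign the smallest primes to the edges, a distinct prime $p_e$ to each edge $e$. Let $a_u=\prod_{e\ni u}p_e$ and $A=\sum_ua_u$. These numbers are polynomial in $N$. For an integer $L$ to be chosen, create a color $0$ and a color $e$ for each edge, with the following numbers of vertices and quotas:
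\[
n_0=A,\quad\alpha_0=\frac1L;\qquad\qquad
n_e=\sum_u\Big\lfloor\frac{a_u}{p_e}\Big\rfloor-1,\quad\alpha_e=\frac1{p_eL+1/A}.
\]
Call these $B=n_0+\sum_en_e$ vertices \emph{rare}. All other vertices share one further color, of quota $1$.

Let $L\ge4(NB+k)$. For each node $u$, create a positive clique $K_u$ of $a_uL-B\ge L$ vertices that are not rare. Add $NB+k$ vertices without positive edges, among them all the rare ones. Then $n=AL+k$. The set $V$ is fair, because $n_0L\le n$ and $n_e/\alpha_e\le(A/p_e-1)(p_eL+1/A)\le n$.

For an integer $x$ with $|x|\le L/2$, we claim that
\begin{equation}\label{eq:caps}
c_0(a_uL+x)=a_u-\mathbf 1[x<0],\qquad
c_e(a_uL+x)=\Big\lfloor\frac{a_u}{p_e}\Big\rfloor-\mathbf 1[u\in e\text{ and }x\le0].
\end{equation}
The first identity is immediate. For the second, note that for $1\le j\le A$ the capacity of color $e$ first reaches $j$ at size $jp_eL+1$. Such a threshold lies within $L/2$ of $a_uL$ only when $jp_e=a_u$, and $p_e$ divides $a_u$ exactly when $u\in e$.

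Given a vertex cover of size $k$, let $x_u=1$ for its nodes and $x_u=0$ for the others. By~\eqref{eq:caps}, clusters of sizes $a_uL+x_u$ have enough total capacity for every rare color. Distribute the rare vertices among the cliques within these capacities. Each clique receives at most $B$ of them, so we can fill the clusters to the stated sizes with the remaining vertices. This fair clustering costs at most $(NB+k)n$.

Conversely, consider a fair clustering of cost less than $L^2/8$. Let $C_u$ be a cluster containing the most vertices of $K_u$, and let $o_u=|K_u\setminus C_u|$. Every vertex of $K_u$ is separated from at least $o_u$ others in $K_u$. The cost is thus at least $L\sum_uo_u/2$, and so $\sum_uo_u<L/4$. The clusters $C_u$ are distinct, since otherwise the cost would be at least $(3L/4)^2$. At most $L/4+NB+k\le L/2$ vertices lie outside $\bigcup_u(K_u\cap C_u)$. Hence $|C_u|=a_uL+x_u$ with $|x_u|\le L/2$, and every other cluster is too small to hold a rare vertex.

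By~\eqref{eq:caps}, color $0$ forces $x_u\ge0$ for all $u$, and color $e$ forces $x_u\ge1$ for some endpoint $u$ of $e$. Since $\sum_ux_u\le n-AL=k$, the nodes with $x_u\ge1$ form a vertex cover of size at most $k$.

As $n\le2AL$, the gap is at least $n/(32A^2(NB+k))$. This exceeds $n^{1-\delta}$ when $L$ is a large enough polynomial in $N$.
\end{proof}

\end{document}
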